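\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\cX}{\mathcal X}
\newcommand{\tO}{\widetilde{\mathcal O}}
\newcommand{\tL}{\widetilde L}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\Step}{Step}

\title{The Price of Bounded Variance in Optimization\\ with Markovian Stochasticity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For smooth convex minimization and monotone variational inequalities with uniformly bounded Markovian noise, the mixing time $\tau$ multiplies only the stochastic term of the oracle complexity. We show that this fails under the usual bounded-variance assumption, and determine what replaces it up to logarithmic factors. The deterministic term is multiplied by $\tau$, however small the positive variance is. If every realization is also convex and smooth (or monotone and Lipschitz), the factor is $\sqrt\tau$. The lower bounds hold for all randomized methods making one oracle call per transition, and use only affine oracles. The matching methods work with arbitrary norms and Bregman divergences.
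\end{abstract}

\section{Introduction}

With independent samples, stochastic first-order methods need only a bound $\sigma^2$ on the variance of the oracle at each point. This gives optimal rates for smooth convex minimization \cite{lan} and for monotone variational inequalities (VI) \cite{jnt}. In reinforcement learning and decentralized optimization, however, the samples form a Markov chain. The main guarantees in that setting \cite{duchi,dorfman,even,bss} bound the noise for \emph{every} state of the chain.

Under such a uniform bound, Solodkin, Veprikov and Beznosikov \cite{svb} obtained the complexities
\begin{equation}\label{eq:additive}
\tO\Big(\sqrt{\frac{LD^2}{\varepsilon}}+\frac{\tau\sigma^2D^2}{\varepsilon^2}\Big)
\qquad\text{and}\qquad
\tO\Big(\frac{LD^2}{\varepsilon}+\frac{\tau\sigma^2D^2}{\varepsilon^2}\Big)
\end{equation}
for the two problems in $\ell_p$ geometry, $1\le p\le2$. Their gain over \cite{bss} is that the mixing time $\tau$ leaves the first term. They point out that it is not known how to dispense with the uniform bound. As a first step, they treat VI under bounded variance when every realization is monotone and Lipschitz. That result uses two oracle calls per state and has $\tau^2$ in the stochastic term. Mirror descent under other noise and dependence conditions is studied in the recent papers \cite{bs,fjl}.

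One might expect \eqref{eq:additive} to survive with $\sigma^2$ the stationary variance. We prove that it does not. A variance bound controls the oracle at points chosen independently of the state. For about $\tau$ steps the queries carry traces of the current state, and the oracle can amplify these traces. The effect is related to overfitting in adaptive data analysis \cite{dwork} and to the instability of Nesterov's method \cite{attia}. Here it limits every method.

\subsection{Our contribution}

Put $\kappa=LD^2/\varepsilon$ and $S=\sigma^2D^2/\varepsilon^2\gtrsim1$. Up to logarithms, the dimension-free complexities are as follows.
\begin{center}
\begin{tabular}{lccl}
\toprule
Noise & Minimization & VI & \\
\midrule
uniformly bounded & $\sqrt\kappa+\tau S$ & $\kappa+\tau S$ & \cite{svb}\\
bounded variance, monotone $L$-Lipschitz realizations & $\sqrt{\tau\kappa}+\tau S$ & $\sqrt\tau\,\kappa+\tau S$ & here\\
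bounded variance & $\tau\sqrt\kappa+\tau S$ & $\tau\kappa+\tau S$ & here\\
\bottomrule
\end{tabular}
\end{center}

$\bullet$ We prove the lower bounds in the last two rows for all randomized methods, on $\ell_p$ balls with $1<p\le2$ (Theorems \ref{th:lowmin} and \ref{th:lowvi}). They hold even if the noise is sub-Gaussian under the stationary law. In the last row, keeping one sample per mixing time and discarding the rest is optimal.

$\bullet$ We give methods that attain the middle row in arbitrary geometry (Theorems \ref{th:min} and \ref{th:vi}). The bounds match for every value of the Lipschitz constant of the realizations, and so describe the whole passage from $\sqrt\tau$ to $\tau$.

$\bullet$ With two calls per state, we reduce the factor $\tau^2$ in the bounded-variance result of \cite{svb} to $\tau$. The second call provably removes a factor $\sqrt\tau$ from the deterministic term.

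$\bullet$ Geometry matters. On the simplex, the dependence on $\tau$ disappears once $\sigma\ln d$ is polynomially small (Proposition \ref{pr:simplex}).

\medskip
\textbf{Notations.} The set $\cX\subset\R^d$ is compact and convex, $\|\cdot\|$ is a norm with dual $\|\cdot\|_*$, and $|\cdot|$ is the Euclidean norm. The function $\omega$ is continuously differentiable and $1$-strongly convex on $\cX$. We put $V(x,y)=\omega(y)-\omega(x)-\ip{\nabla\omega(x)}{y-x}$ and $D^2=\max_{x,y\in\cX}V(x,y)$. For the $\ell_p$ ball of radius $R$, $1<p\le2$, the usual choice of $\omega$ gives $D^2\le2R^2/(p-1)$. The symbol $\tO$ hides powers of logarithms of the problem parameters, including $G=\max_{\cX}\|F\|_*$ for the operator $F$ below.

\section{Main results}

At time $t$ a method chooses $x_t\in\cX$ as a measurable function of its random seed and the earlier answers, and receives $F(x_t,Z_t)$. After $T$ calls it outputs $\widehat x\in\cX$. A discarded state counts as a call. We write $F(x)=\E_\pi F(x,Z)$ and $\xi(x,Z)=F(x,Z)-F(x)$.

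\begin{assumption}\label{as:chain}
$(Z_t)$ is a stationary Markov chain with invariant law $\pi$. For an integer $\tau\ge1$ and all $z,t$, the law of $Z_t$ given $Z_0=z$ is within $2^{-\lfloor t/\tau\rfloor}$ of $\pi$ in total variation.
\end{assumption}
\begin{assumption}\label{as:mean}
$F$ is monotone and $L$-Lipschitz: $\ip{F(x)-F(y)}{x-y}\ge0$ and $\|F(x)-F(y)\|_*\le L\|x-y\|$ on $\cX$.
\end{assumption}
\begin{assumption}\label{as:var}
$\E_\pi\|\xi(x,Z)\|_*^2\le\sigma^2$ for every $x\in\cX$.
\end{assumption}
The next assumption is optional, and we say when it is used.
\begin{assumption}\label{as:real}
Every realization $F(\cdot,Z)$ is monotone and $\tL$-Lipschitz on $\cX$, where $\tL\ge L$.
\end{assumption}

Our algorithms read the chain in \emph{blocks} of $m+1$ consecutive states, relabelled $Z_{-1},Z_0,\dots,Z_{m-1}$. We analyze them for \emph{independent blocks}: different blocks are independent, each state has law $\pi$, and the dependence inside a block is arbitrary. Discarding $\tO(\tau)$ states before each block reduces the Markov case to this one (Appendix \ref{ap:blocks}). Inside a block with iterates $v_0,v_1,\dots$, we use the step
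\[
\Step_t^\lambda(g)=\argmin_{x\in\cX}\big\{\ip gx+\lambda V(v_0,x)+\lambda(m+t)V(v_t,x)\big\}.
\]

\subsection{Block Accelerated Mirror Descent}

Consider the problem
\begin{equation}\label{eq:min}
f^*=\min_{x\in\cX}\{f(x)=\E_\pi f(x,Z)\},\qquad F(x,Z)=\nabla f(x,Z).
\end{equation}
Here monotonicity means convexity, and the Lipschitz property means smoothness.

Algorithm \ref{alg:min} applies momentum only between blocks. Its outer loop follows gradient sliding \cite{sliding} and contracting proximal methods \cite{dn}. The last point of a block may have a poor value of $f$, because it has adapted to that block. We repair this with a few fresh blocks and a doubling regularization, a device from \cite{az,ddxz}.

\begin{algorithm}[ht]
\caption{\texttt{Block Accelerated Mirror Descent}}\label{alg:min}
\begin{algorithmic}[1]
\State \textbf{Parameters:} $m,K,\lambda$. Set $J=\lceil\log_2(2m)\rceil$ and $A_k=k(k+1)/2$.
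\State \textbf{Initialization:} $x^0=y^0\in\cX$.
\For{$k=1,\dots,K$}
\State Define $\ell_k(v)=(A_{k-1}y^{k-1}+kv)/A_k$ and $g_k(v,Z)=kF(\ell_k(v),Z)$. Set $z^0=x^{k-1}$.
\For{$j=0,\dots,J-1$}
\State Start a new block and set $v_0=z^j$.
\State $v_{t+1}=\Step_t^{2^j\lambda}(g_k(v_t,Z_t))$ for $t=0,\dots,m-1$; then $z^{j+1}=v_m$.
\EndFor
\State Start a new block; $\bar z=\argmin_{x\in\cX}\{\ip{g_k(z^J,Z_0)}x+2^J\lambda V(z^J,x)\}$.
\State $x^k=z^1$, \ $y^k=\ell_k(\bar z)$.
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Convergence of Algorithm \ref{alg:min}]\label{th:min}
Let Assumptions \ref{as:mean}--\ref{as:real} hold, let the blocks be independent, and take $\lambda=\max\{2\tL/m,\ \sigma K^{3/2}/D\}$. Then
\[
\E f(y^K)-f^*\le\frac{8\tL D^2}{mK^2}+\frac{8\sigma D}{\sqrt K}.
\]
\end{theorem}

\begin{corollary}[Oracle complexity for \eqref{eq:min}]\label{co:min}
Under Assumptions \ref{as:chain}--\ref{as:real}, one can achieve $\E f(\widehat x)-f^*\le\varepsilon$ with
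\[
T=\tO\Big(\tau+\min\Big\{\sqrt{\frac{\tau\tL D^2}{\varepsilon}},\ \tau\sqrt{\frac{LD^2}{\varepsilon}}\Big\}+\frac{\tau\sigma^2D^2}{\varepsilon^2}\Big).
\]
The bound with the second entry of the minimum does not need Assumption \ref{as:real}.
\end{corollary}
Both statements are proved in Appendix \ref{ap:min}.

\medskip
\textbf{Lower bound.} Our main result shows that Corollary \ref{co:min} cannot be improved. Put
\[
\Lambda=\ln\big(32\,T^{3/2}\max\{1,LR/\sigma\}\big).
\]

\begin{theorem}[Lower bound for \eqref{eq:min}]\label{th:lowmin}
Let $1<p\le2$, $R,\sigma>0$, $0<L\le\tL$, and let $T\ge\tau\ge1$ be integers. There is a dimension $d$ with the following property. For every randomized method making $T$ calls on the ball of radius $R$ in $\ell_p^d$, some instance satisfying Assumptions \ref{as:chain}--\ref{as:real} gives
\[
\E f(\widehat x)-f^*\ge\max\Big\{\frac{(p-1)\min\{\tau\tL,\ \tau^2L\}R^2}{3200\,\Lambda^2T^2},\ \frac{\sigma R}{16}\sqrt{\frac\tau T}\Big\}.
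\]
If $\tL\ge\tau e^\Lambda L$, the bound holds with $\Lambda$ replaced by $1$. The maps $F(\cdot,Z)$ are affine, $G\le\max\{2LR,\sigma\}$, and $\E_\pi\exp(\|\xi(x,Z)\|_*^2/\sigma^2)\le e$ for all $x\in\cX$.
\end{theorem}

\textbf{Idea of the proof.} Each answer contains a small fresh vector, which we call a tracer. For the next $\tau-1$ steps, the coordinates of the tracer see all possible patterns of curvatures $0$ and $\tL$. Since the queries are bounded, the multi-affine polynomial that the method applies to the tracer is bounded in mean square over these patterns. The polynomial applied to the true problem is its restriction to the diagonal. When $\tL=L$, this is a Bernstein polynomial with bounded coefficients, whose effective degree is about $\sqrt\tau$ rather than $\tau$. The full proof is in Appendix \ref{ap:low}.

\medskip
\textbf{Discussion.} Fix $p$ and let $\varepsilon<\sigma R/16$. The second term of the lower bound forces $T\ge\tau$, so Theorem \ref{th:lowmin} and Corollary \ref{co:min} match up to logarithms. Without Assumption \ref{as:real} we may take $\tL$ as large as we like. The error is then $\Omega(\tau^2LR^2/T^2)$ for \emph{every} $\sigma>0$, although it is $\mathcal O(LR^2/T^2)$ with exact gradients.

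\medskip
\textbf{Comparison.} Lower bounds in which a parameter of the chain multiplies the deterministic term appear in \cite{even,bss}. There the realizations are different pieces of a hard function, and the noise is as large as the gradient. They are therefore consistent with \eqref{eq:additive}. The stochastic term in Theorem \ref{th:lowmin} is due to \cite{duchi}. Convex smooth realizations are used in \cite{even} to weaken the noise assumption, without acceleration.

\subsection{Block Mirror-Prox}

We now consider the variational inequality
\begin{equation}\label{eq:vi}
\text{find }x^*\in\cX\text{ such that }\ip{F(x^*)}{x-x^*}\ge0\text{ for all }x\in\cX.
\end{equation}
As in the bounded-variance result of \cite{svb}, the error of a random point is
\[
\operatorname{err}(\widehat x)=\max_{u\in\cX}\E\ip{F(u)}{\widehat x-u}.
\]
It is at most the stronger criterion $\E\max_u\ip{F(u)}{\widehat x-u}$. Algorithm \ref{alg:vi} is a regularized Mirror-Prox \cite{nem}, in which the extrapolation may use a stale value of the operator, as in \cite{rs}.

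\begin{algorithm}[ht]
\caption{\texttt{Block Mirror-Prox}}\label{alg:vi}
\begin{algorithmic}[1]
\State \textbf{Parameters:} $m,K,\lambda$. \textbf{Initialization:} $x^0\in\cX$.
\For{$k=1,\dots,K$}
\State Start a new block and set $v_0=x^{k-1}$.
\For{$t=0,\dots,m-1$}
\State $\widehat g_t=F(v_0,Z_{-1})$ (one call per state), or $\widehat g_t=F(v_t,Z_t)$ (two calls per state).
\State $y_t=\Step_t^\lambda(\widehat g_t)$, \ $v_{t+1}=\Step_t^\lambda(F(y_t,Z_t))$.
\EndFor
\State $x^k=v_m$.
\EndFor
\State \textbf{Output:} the average $\widehat x$ of all $mK$ points $y_t$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Convergence of Algorithm \ref{alg:vi}]\label{th:vi}
Let Assumptions \ref{as:mean}--\ref{as:real} hold and let the blocks be independent. Put $\lambda_0=2\tL/\sqrt m$ for one call per state and $\lambda_0=\tL/m$ for two. With $\lambda=\max\{\lambda_0,\sigma\sqrt K/D\}$,
\[
\operatorname{err}(\widehat x)\le\frac{2\lambda_0D^2}{K}+\frac{7\sigma D}{\sqrt K}.
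\]
\end{theorem}

\begin{corollary}[Oracle complexity for \eqref{eq:vi}]\label{co:vi}
Under Assumptions \ref{as:chain}--\ref{as:real}, one can achieve $\operatorname{err}(\widehat x)\le\varepsilon$ with
\[
T=\tO\Big(\tau+\frac{\min\{\sqrt\tau\,\tL,\ \tau L\}D^2}{\varepsilon}+\frac{\tau\sigma^2D^2}{\varepsilon^2}\Big).
\]
The bound with the entry $\tau L$ does not need Assumption \ref{as:real} and holds for the stronger criterion. If two calls per state are allowed, $\sqrt\tau\,\tL$ can be replaced by $\tL$.
\end{corollary}
The proofs are in Appendix \ref{ap:vi}.

\medskip
\textbf{Comparison.} Under the same assumptions and criterion, and with two calls per state, \cite[Corollary 3]{svb} gives $\tO(\tL D^2/\varepsilon+\tau^2\sigma^2D^2/\varepsilon^2)$. Corollary \ref{co:vi} makes the dependence on $\tau$ linear. The next theorem shows that the second call is essential for the first term.

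\medskip
\textbf{Lower bound.}
\begin{theorem}[Lower bound for \eqref{eq:vi}]\label{th:lowvi}
Theorem \ref{th:lowmin}, including its last two sentences, holds for problem \eqref{eq:vi} with the conclusion
\[
\operatorname{err}(\widehat x)\ge\max\Big\{\frac{(p-1)\min\{\sqrt\tau\,\tL,\ \tau L\}R^2}{80\,\Lambda T},\ \frac{\sigma R}{16}\sqrt{\frac\tau T}\Big\}.
\]
\end{theorem}

\subsection{The simplex}

The restriction $p>1$ reflects a real difference. On the simplex, a method can remove small traces of the state from its queries by sampling vertices. We use the private Frank--Wolfe method of \cite{ttz}.

\begin{proposition}\label{pr:simplex}
Let $\cX$ be the simplex in $\R^d$, $d\ge2$, with the $\ell_1$ norm. Under Assumptions \ref{as:chain}--\ref{as:var} with $\sigma>0$, and for every $\tau$, a method with $T$ calls solves \eqref{eq:min} with
\[
\E f(\widehat x)-f^*\le\frac{8L}{T+1}+2\sqrt{GT\sigma\ln d}.
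\]
\end{proposition}
The proof is in Appendix \ref{ap:simplex}.

\medskip
\textbf{Limitations.} We do not determine the exact complexity on the simplex. Our hard instances have dimension at least exponential in $T$, so they concern dimension-free guarantees such as \eqref{eq:additive}. The algorithms use the problem parameters, including $\tau$. Theorem \ref{th:vi} is proved for $\operatorname{err}$ only, while Theorem \ref{th:lowvi} applies to both criteria.

\appendix
\part*{Supplementary Material}

\section{Auxiliary Lemmas and Facts}

\subsection{Three-point inequality}
Put $\beta_t=\lambda(m+t)$ and $\Psi_t(x)=\lambda V(v_0,x)+\beta_tV(v_t,x)$. The function $\Psi_t-\beta_{t+1}\omega$ is affine. Hence the optimality condition for $x^+=\Step_t^\lambda(g)$ reads
\begin{equation}\label{eq:three}
\ip g{x^+-u}+\Psi_t(x^+)\le\Psi_t(u)-\beta_{t+1}V(x^+,u)\qquad(u\in\cX).
\end{equation}
Telescoping gives
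\begin{equation}\label{eq:tele}
\frac1m\sum_{t=0}^{m-1}\big[\Psi_t(u)-\beta_{t+1}V(v_{t+1},u)\big]=2\lambda\big[V(v_0,u)-V(v_m,u)\big].
\end{equation}

\subsection{Independent blocks}\label{ap:blocks}
We use the blocking argument of \cite{yu}. Suppose a method uses $B$ blocks and discards $\tau\lceil\log_2(2+4BGD/\varepsilon)\rceil$ states before each. Given all earlier blocks, the next block is within $\varepsilon/(4BGD)$ of a stationary block in total variation. The joint law is thus within $\varepsilon/(4GD)$ of that of independent blocks. Each of the functions $f$, $\ip{F(u)}{\cdot-u}$ and $\max_u\ip{F(u)}{\cdot-u}$ has oscillation at most $\sqrt2GD$ on $\cX$. So passing to independent blocks changes any of our error criteria by at most $\varepsilon/2$.

\subsection{Chebyshev coefficients}\label{ap:cheb}
For $\theta>0$, let $\mathcal E_\theta\subset\mathbb C$ be the filled ellipse with foci $\pm1$ and semi-axes $\cosh\theta$, $\sinh\theta$. Let $\mathsf T_j$ be the Chebyshev polynomials. If $P=\sum_jb_j\mathsf T_j$, then $|b_j|\le2e^{-j\theta}\max_{\mathcal E_\theta}|P|$ \cite[Theorem 8.1]{tref}.

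\section{Proofs of results for Algorithm \ref{alg:min}}\label{ap:min}

\begin{lemma}\label{le:block}
Let $h_0,\dots,h_{m-1}$ be arbitrarily dependent random convex $\lambda m$-smooth functions, each with mean $h$, such that $\E\|\nabla h_t(x)-\nabla h(x)\|_*^2\le s^2$ for every $x$. Fix $v_0$, let $v_{t+1}=\Step_t^\lambda(\nabla h_t(v_t))$, and put $M_\lambda(v)=\min_{x\in\cX}\{h(x)+\lambda V(v,x)\}$. Then, for every fixed $u\in\cX$,
\begin{align}
M_\lambda(v_0)&\le h(u)+2\lambda\big[V(v_0,u)-\E V(v_m,u)\big]+\frac{s^2}{2\lambda},\label{eq:progress}\\
\E M_{2\lambda}(v_m)&\le M_\lambda(v_0)+\frac{s^2}{2\lambda}.\label{eq:repair}
\end{align}
\end{lemma}
\begin{proof}
Let $w$ attain $M_\lambda(v_0)$. This point is not random, so $\delta_t=\nabla h_t(w)-\nabla h(w)$ satisfies $\E\|\delta_t\|_*^2\le s^2$. By convexity of $h_t$ and optimality of $w$, simultaneously for all $x\in\cX$,
\begin{align*}
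h_t(x)+\lambda V(v_0,x)&\ge h_t(w)+\lambda V(v_0,w)+\ip{\delta_t}{x-w}+\lambda V(w,x)\\
&\ge h_t(w)+\lambda V(v_0,w)-\|\delta_t\|_*^2/(2\lambda).
\end{align*}
Convexity and smoothness also give
\[
h_t(v_{t+1})-h_t(u)\le\ip{\nabla h_t(v_t)}{v_{t+1}-u}+\beta_tV(v_t,v_{t+1}).
\]
Take $x=v_{t+1}$ and combine both inequalities with \eqref{eq:three}:
\[
h_t(w)+\lambda V(v_0,w)-\frac{\|\delta_t\|_*^2}{2\lambda}\le h_t(u)+\Psi_t(u)-\beta_{t+1}V(v_{t+1},u).
\]
Averaging over $t$, using \eqref{eq:tele} and taking expectations proves \eqref{eq:progress}. For $u=w$ it becomes $2\lambda\E V(v_m,w)\le\lambda V(v_0,w)+s^2/(2\lambda)$. Adding $h(w)$ gives \eqref{eq:repair}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:min}]
Condition on everything before iteration $k$, and put $h(v)=A_kf(\ell_k(v))$. Its realizations have gradients $g_k(v,Z)$. They are convex and $2\tL$-smooth, since $k^2/A_k\le2$. Thus Lemma \ref{le:block} applies to every block of this iteration with $s=k\sigma$. Applying \eqref{eq:repair} $J$ times gives
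\[
\E M_\mu(z^J)\le M_\lambda(x^{k-1})+s^2/\lambda,\qquad \mu=2^J\lambda\ge\max\{4\tL,2\lambda\}.
\]
Write $z=z^J$ and $g=g_k(z,Z_0)$, and let $w$ attain $M_\mu(z)$. As $h$ is $\mu/2$-smooth, Young's inequality and the definition of $\bar z$ give
\begin{align*}
h(\bar z)&\le h(z)+\ip g{\bar z-z}+\mu V(z,\bar z)+\|g-\nabla h(z)\|_*^2/\mu\\
&\le h(z)+\ip g{w-z}+\mu V(z,w)+\|g-\nabla h(z)\|_*^2/\mu.
\end{align*}
The last block is independent of $z$ and $w$. By convexity, $\E h(\bar z)\le\E M_\mu(z)+s^2/(2\lambda)$.

Now apply \eqref{eq:progress} to the first block, with $u=x^*$ a minimizer of $f$. Altogether,
\[
\E h(\bar z)\le h(x^*)+2\lambda\big[V(x^{k-1},x^*)-\E V(x^k,x^*)\big]+2k^2\sigma^2/\lambda.
\]
Here $h(\bar z)=A_kf(y^k)$ and $h(x^*)\le A_{k-1}f(y^{k-1})+kf^*$. Summing over $k$ yields
\[
A_K(\E f(y^K)-f^*)\le2\lambda D^2+2K^3\sigma^2/\lambda.
\]
It remains to use $A_K\ge K^2/2$ and the value of $\lambda$.
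\end{proof}

\begin{proof}[Proof of Corollary \ref{co:min}]
Take $m=\tau$. Theorem \ref{th:min} gives error $\varepsilon/2$ with $K=\mathcal O(1+\sqrt{\tL D^2/(\tau\varepsilon)}+\sigma^2D^2/\varepsilon^2)$. There are $K(J+1)$ blocks, and by Appendix \ref{ap:blocks} each costs $\tO(\tau)$ calls. For the second entry, keep one state of each block and run the method of \cite{lan}. With $K$ independent samples, its error under Assumptions \ref{as:mean} and \ref{as:var} is $\mathcal O(LD^2/K^2+\sigma D/\sqrt K)$.
\end{proof}

\section{Proofs of results for Algorithm \ref{alg:vi}}\label{ap:vi}

\begin{proof}[Proof of Theorem \ref{th:vi}]
Fix $u$, condition on the earlier blocks, and put $g_t=F(y_t,Z_t)$. Add \eqref{eq:three} for $y_t$, tested at $v_{t+1}$, to \eqref{eq:three} for $v_{t+1}$, tested at $u$. Young's inequality gives
\begin{equation}\label{eq:mp}
\ip{g_t}{y_t-u}+\Psi_t(y_t)\le\Psi_t(u)-\beta_{t+1}V(v_{t+1},u)+\frac{\|g_t-\widehat g_t\|_*^2}{2\beta_t}.
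\end{equation}
Since $F(\cdot,Z_t)$ is monotone,
\[
\ip{g_t}{y_t-u}\ge\ip{F(u)}{y_t-u}+\ip{\xi(u,Z_t)}{v_0-u}-\frac{\|\xi(u,Z_t)\|_*^2}{\lambda}-\frac\lambda4\|y_t-v_0\|^2.
\]
The second term on the right has mean zero. With one call per state, the last term of \eqref{eq:mp} is at most
\[
\frac{\tL^2\|y_t-v_0\|^2+\|\xi(v_0,Z_t)-\xi(v_0,Z_{-1})\|_*^2}{\lambda m}.
\]
The first part is at most $\frac\lambda4\|y_t-v_0\|^2$, and the second has mean at most $4\sigma^2/\lambda$. With two calls, the last term of \eqref{eq:mp} is at most $\tL^2\|y_t-v_t\|^2/(2\beta_t)\le\beta_tV(v_t,y_t)$. In both cases $\Psi_t(y_t)$ absorbs all squared distances. By \eqref{eq:tele},
\[
\frac1m\sum_t\E\ip{F(u)}{y_t-u}\le2\lambda\big[V(x^{k-1},u)-\E V(x^k,u)\big]+\frac{5\sigma^2}\lambda.
\]
Averaging over $k$ gives $\operatorname{err}(\widehat x)\le2\lambda D^2/K+5\sigma^2/\lambda$, and the claim follows.
\end{proof}

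\begin{proof}[Proof of Corollary \ref{co:vi}]
Take $m=\tau$ and $K=\mathcal O(1+\lambda_0D^2/\varepsilon+\sigma^2D^2/\varepsilon^2)$, and use Appendix \ref{ap:blocks}. For the entry $\tau L$, keep one state of each block and run the method of \cite{jnt}. With $2K$ independent samples, its error in the stronger criterion is $\mathcal O(LD^2/K+\sigma D/\sqrt K)$ under Assumptions \ref{as:mean} and \ref{as:var}.
\end{proof}

\section{Lower bounds}\label{ap:low}

We prove Theorems \ref{th:lowmin} and \ref{th:lowvi} together, calling the two cases (M) and (V). For the first term in each maximum we may rescale to $L=R=1$, and then decrease $\sigma$ so that $\sigma\le1$. Put
\[
\rho=\tL/L,\qquad m=\tau-1,\qquad J=\lceil T/\tau\rceil,\qquad s=\sigma/4,\qquad r=\sqrt{p-1}.
\]
We work on the Euclidean unit ball, and pass to $\ell_p$ in Appendix \ref{ap:finish}.

\subsection{The hard instance}

Choose
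\begin{align*}
\text{(M)}\quad&\theta=\min\{1,\sqrt{\rho/\tau}\},&&(a_0,a_1)=(0,\rho);\\
\text{(V)}\quad&\theta=\min\{1,\rho/\sqrt\tau\},&&(a_0,a_1)=(-i\rho,i\rho).
\end{align*}
If $\rho\ge\tau e^\Lambda$, take $\theta=\Lambda$ instead. In all cases $\theta\le\Lambda$, and
\begin{equation}\label{eq:theta}
\cosh\theta-1\le\rho/\tau\ \text{ in (M)},\qquad \sinh^2\theta\le2\rho^2/\tau\ \text{ in (V)}.
\end{equation}
Put $n=1+\lceil3J\Lambda/\theta\rceil$ and $\alpha=r/\sqrt n$. Since $J\le2T/\tau$, we have
\begin{equation}\label{eq:n}
n\le\frac{10\,T\Lambda}{\tau\theta}.
\end{equation}

\emph{The main block.} On $\R^n$ we use the classical chains \cite{nesterov,ox}, with the conventions $z_0=\alpha$ and $z_{n+1}=0$:
\[
\text{(M)}\quad F_0(z)=\nabla\Big[\frac18\sum_{j=1}^n(z_{j-1}-z_j)^2\Big],\qquad
\text{(V)}\quad F_0(z)_j=\frac{z_{j+1}-z_{j-1}}2.
\]
Thus $F_0(z)=Hz-b$, where $H$ is tridiagonal, $b$ is a multiple of $e_1$, and $|b|\le\alpha/2$. In (M) we have $0\preceq H\preceq I$. In (V), $H$ is skew-symmetric with norm at most $1$.

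Take $u_j=\alpha(1-\frac j{2n})$ in (M) and $u_j=\alpha$ in (V). Direct calculation gives
\begin{equation}\label{eq:witness}
|u|\le r,\qquad u_n\ge\alpha/2,\qquad F_0(u)=-\phi e_n,
\end{equation}
where $\phi=\alpha/(8n)$ in (M) and $\phi=\alpha/2$ in (V).

\emph{The chain.} The integers $M$ and then $d$ will be chosen large. Let the labels $W_t$ be i.i.d.\ uniform on $\{1,\dots,M\}$. Independently, let $\zeta_t$ be i.i.d.\ $\mathcal N(0,I_d/d)$. The states
\[
Z_t=(W_{t-m},\dots,W_t,\zeta_t)
\]
form a stationary Markov chain, and $Z_t$ is independent of $Z_0$ for $t\ge\tau$. So Assumption \ref{as:chain} holds.

\emph{The tracers.} A \emph{pattern} is a vector $k\in\{a_0,a_1\}^m$. If exactly $j$ of its entries equal $a_1$, give it the weight $\nu(k)=[\tau\binom mj]^{-1}$. These weights sum to $1$. The tracer space has one complex coordinate for each pair $(w,k)$ of a label and a pattern. We regard it as a real Euclidean space, and define on it:
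\begin{itemize}
\item the vector $c(Z_t)$, whose coordinate $(w,k)$ is $s\sqrt{\nu(k)}$ if $w=W_t$, and $0$ otherwise;
\item the diagonal map $\Gamma(Z_t)$, which multiplies coordinate $(w,k)$ by $k_j$, where $j\in\{1,\dots,m\}$ is the least index with $W_{t-j}=w$, and by $0$ if there is no such index.
\end{itemize}
Let $\R^N$ be the orthogonal sum of the main block and the tracer space. For a linear isometry $U:\R^N\to\R^d$, define
\[
\Phi_t(z',z'')=\big(F_0(z'),\ \Gamma(Z_t)z''+c(Z_t)\big),\qquad
F(x,Z_t)=U\Phi_t(U^\top x)+s\zeta_t.
\]

\emph{The assumptions.} In (M), $\Gamma$ is symmetric and positive semidefinite, so $F(\cdot,Z)$ is the gradient of a convex quadratic. In (V), $\Gamma$ is skew-symmetric. In both cases $\|\Gamma\|\le\rho$, so Assumption \ref{as:real} holds.

A given label occurs in $Z_t$ with probability at most $\tau/M$. Hence, with $\bar\Gamma=\E\Gamma$ and $\bar c=\E c$,
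\[
\|\bar\Gamma\|\le\rho\tau/M,\qquad \E|\Gamma z''|^2\le\rho^2\tau|z''|^2/M,\qquad |\bar c|=s/\sqrt M.
\]
For large $M$ this gives Assumption \ref{as:mean} and $G\le2$.

For $|x|\le1$, let $z''$ be the tracer part of $U^\top x$ and put $Y=(\Gamma-\bar\Gamma)z''-\bar c$. Then $|\xi(x,Z)|^2\le3(|Y|^2+s^2+s^2|\zeta|^2)$. We have $|Y|\le2\rho+1$ and $\E|Y|^2=\mathcal O(1/M)$, uniformly in $x$, $U$ and $d$. Therefore, for large $M$,
\[
\E e^{|\xi|^2/\sigma^2}\le\E e^{3|Y|^2/\sigma^2}\cdot e^{3/16}\cdot\Big(1-\frac3{8d}\Big)^{-d/2}\le(1+o(1))\,e^{3/16}\sqrt{8/5}\le e.
\]
Jensen's inequality now gives Assumption \ref{as:var}.

\subsection{Bounded span sequences make slow progress}

Call $z_1,\dots,z_{T+1}\in\R^N$ a \emph{bounded span sequence} if $|z_t|\le1$ and each $z_t$ lies in the real span of $\Phi_1(z_1),\dots,\Phi_{t-1}(z_{t-1})$.

\begin{lemma}\label{le:span}
If the labels $W_{1-m},\dots,W_T$ are distinct, every bounded span sequence satisfies $|\ip{z_{T+1}}{e_n}|\le\alpha/16$.
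\end{lemma}
\begin{proof}
Write $z_t=\sum_{l<t}\gamma_{tl}\Phi_l(z_l)$. A \emph{path} from $l$ to $t$ is a sequence $l<l_1<\dots<l_j<t$ with $j\ge0$. Its weight is $\gamma_{tl_j}\gamma_{l_jl_{j-1}}\cdots\gamma_{l_1l}$, which means $\gamma_{tl}$ when $j=0$. For $1\le l<t\le T+1$, define
\[
P_{tl}(h)=\sum_{\text{paths}}\text{weight}\cdot h^j,\qquad
Q_{tl}(k)=\sum_{\substack{\text{paths with}\\ l_1,\dots,l_j\le l+m}}\text{weight}\cdot k_{l_1-l}\cdots k_{l_j-l}.
\]
The polynomial $Q_{tl}$ is affine in each of its $m$ variables. Unrolling the recursion shows two things:
\begin{itemize}
\item the main block of $z_{T+1}$ is $-P(H)b$, where $P=\sum_{l\le T}P_{T+1,l}$ has degree less than $T$;
\item coordinate $(W_l,k)$ of $z_t$ equals $s\sqrt{\nu(k)}\,Q_{tl}(k)$.
\end{itemize}
For the second, note that the labels are distinct. So this coordinate receives an input only at time $l$, and its multiplier is $k_j$ at time $l+j$ for $1\le j\le m$ and zero at other times.

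\emph{Step 1: one mixing window.} Since $|z_t|\le1$, we have $\sum_k\nu(k)|Q_{tl}(k)|^2\le s^{-2}$. Let $\bar Q_j$ be the average of $Q_{tl}$ over the patterns with $j$ entries equal to $a_1$. These patterns have total weight $1/\tau$, so $|\bar Q_j|\le\sqrt\tau/s$.

Write $h\in\mathbb C$ as $(1-\eta)a_0+\eta a_1$ with $\eta\in\mathbb C$, and put $q_{tl}(h)=Q_{tl}(h,\dots,h)$. As $Q_{tl}$ is multi-affine,
\[
q_{tl}(h)=\sum_{j=0}^m\binom mj\eta^j(1-\eta)^{m-j}\bar Q_j.
\]
It follows that
\[
|q_{tl}(h)|\le\frac{\sqrt\tau}s\,\chi(h)^m,\qquad \chi(h)=\frac{|h-a_0|+|h-a_1|}{|a_1-a_0|}.
\]
This is the mechanism behind the Carne--Varopoulos bound \cite{carne}.

Let $\Omega=(1+\mathcal E_\theta)/2$ in (M) and $\Omega=i\mathcal E_\theta$ in (V). On $\Omega$ we have $|h|\le e^\theta$, and we claim that $\chi\le1+1/\tau$. In (M), $|h|+|1-h|\le\cosh\theta$, so $\chi\le1+(\cosh\theta-1)/\rho$. In (V), since $\rho\ge1$, the set $\Omega$ lies inside the ellipse with foci $\pm i\rho$ and minor semi-axis $\sinh\theta$. Hence $\chi\le(1+\sinh^2\theta/\rho^2)^{1/2}$. In both cases the claim follows from \eqref{eq:theta}. Consequently
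\[
|q_{tl}(h)|\le\bar q:=e\sqrt\tau/s\qquad(h\in\Omega).
\]

\emph{Step 2: joining the windows.} Split each path at its first intermediate index $l'$ exceeding $l+m$, if there is one. This gives the identity
\[
P_{T+1,l}(h)=q_{T+1,l}(h)+\sum_{l+\tau\le l'\le T}P_{T+1,l'}(h)\,h\,q_{l'l}(h).
\]
Put $X=T\bar qe^\theta$, and let $B_j$ be the maximum of $T|P_{T+1,l}(h)|$ over $h\in\Omega$ and $l>T-j\tau$. The identity gives $B_1\le X$ and $B_{j+1}\le X+XB_j$. Thus $B_J\le(1+X)^J$. Since $1+X\le(1+4eT^{3/2}/\sigma)e^\theta\le e^{2\Lambda}$, we obtain
\[
\max_\Omega|P|\le e^{2J\Lambda}.
\]

\emph{Step 3: the last coordinate.} Let $\widehat H=2H-I$ in (M) and $\widehat H=-iH$ in (V). This matrix is Hermitian and tridiagonal, with norm at most $1$. By Appendix \ref{ap:cheb},
\[
P(H)=\sum_{j<T}b_j\mathsf T_j(\widehat H),\qquad |b_j|\le2e^{2J\Lambda-j\theta}.
\]
The $n$-th coordinate of $\mathsf T_j(\widehat H)b$ vanishes for $j<n-1$, and has modulus at most $\alpha/2$ for all $j$. Therefore
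\[
|\ip{z_{T+1}}{e_n}|\le T\alpha\,e^{2J\Lambda-(n-1)\theta}\le T\alpha\,e^{-\Lambda}\le\alpha/16.\qedhere
\]
\end{proof}

\subsection{From span sequences to all methods}

We use a random isometry, as in \cite{ws}, and an information recursion in the spirit of \cite{ser}.

\begin{lemma}\label{le:reduce}
Fix $\rho$-Lipschitz maps $\Phi_1,\dots,\Phi_T:\R^N\to\R^N$, and let $d\ge2N$. Let $U$ be a uniformly random isometry, independent of the $\zeta_t$ and of the seed. Suppose a method queries points $x_t$ of the unit ball, receives $y_t=U\Phi_t(U^\top x_t)+s\zeta_t$, and outputs $x_{T+1}$ in the unit ball. Then there is a random bounded span sequence with
\[
\E|U^\top x_{T+1}-z_{T+1}|^2\le\frac{8N}d\Big(1+\frac{4\rho^2}{s^2}\Big)^T.
\]
\end{lemma}
\begin{proof}
Set $S_0=\{0\}$. Recursively, let $z_t$ be the orthogonal projection of $U^\top x_t$ onto $S_{t-1}$, and put
\[
g_t=\Phi_t(z_t),\qquad S_t=S_{t-1}+\R g_t,\qquad \Delta_t=U^\top x_t-z_t.
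\]
This is a bounded span sequence. Both $z_t$ and $\Delta_t$ are functions of the seed, $U$ and $y_1,\dots,y_{t-1}$. Let $\mathbb P$ be the true law. Let $\mathbb Q$ be the law obtained when the answers are $y_t=Ug_t+s\zeta_t$ instead.

Under $\mathbb Q$, let $\mathcal H_t$ be generated by the seed and by $(\zeta_l,g_l,Ug_l)_{l\le t}$. We claim that, given $\mathcal H_t$, the map $U$ is uniform among the isometries with the known restriction to $S_t$. Indeed, $x_t$ is $\mathcal H_{t-1}$-measurable. So are $z_t$ and $g_t$, because $z_t$ depends on $U$ only through its restriction to $S_{t-1}$. Passing to $\mathcal H_t$ thus reveals the value of $U$ at one known vector, together with independent noise. The claim follows by induction.

Let $j=\dim S_{t-1}$. Given $\mathcal H_{t-1}$, the number $|\Delta_t|$ is the length of the projection of a fixed vector of norm at most $1$ onto a uniformly random $(N-j)$-dimensional subspace of a $(d-j)$-dimensional space. For a unit vector, $(d-j)|\Delta_t|^2$ is distributed as the conditional expectation of a $\chi^2_{N-j}$ variable given the direction of a standard Gaussian vector in $\R^{d-j}$. Since $d-j\ge d/2$, Jensen's inequality gives
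\[
\E_{\mathbb Q}\,e^{d|\Delta_t|^2/8}\le\E\,e^{\chi^2_N/4}=2^{N/2}.
\]

Put $\epsilon_t=d\,\E_{\mathbb P}|\Delta_t|^2$. Given the seed, $U$ and the past answers, $y_l$ is Gaussian with covariance $s^2I/d$ under both laws, and the two means differ by at most $\rho|\Delta_l|$. By the chain rule, the Kullback--Leibler divergence of $\mathbb P$ from $\mathbb Q$ on $(\text{seed},U,y_1,\dots,y_{t-1})$ is at most $\frac{\rho^2}{2s^2}\sum_{l<t}\epsilon_l$. The Donsker--Varadhan inequality now yields
\[
\frac{\epsilon_t}8\le N+\frac{\rho^2}{2s^2}\sum_{l<t}\epsilon_l.
\]
By induction, $\epsilon_t\le8N(1+4\rho^2/s^2)^{t-1}$.
\end{proof}

\subsection{Proof of Theorems \ref{th:lowmin} and \ref{th:lowvi}}\label{ap:finish}

\emph{The deterministic term.} Increase $M$ so that $|\bar c|\le\phi\alpha/8$ and the labels $W_{1-m},\dots,W_T$ are distinct with probability at least $1-\alpha/32$. Then choose $d\ge2N$ so that the bound in Lemma \ref{le:reduce} is at most $(\alpha/32)^2$. These choices do not depend on the method.

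Take $U$ uniformly at random, condition on the labels, and apply Lemmas \ref{le:span} and \ref{le:reduce}. This gives
\[
\E|\ip{U^\top\widehat x}{e_n}|\le\frac\alpha{16}+\frac\alpha{32}+\frac\alpha{32}=\frac\alpha8.
\]
Hence the same bound holds for some fixed $U$. Regard $u$ from \eqref{eq:witness} as a vector of $\R^N$ with zero tracer part, and put $u^\star=Uu$. Then $F(u^\star)=U(-\phi e_n,\bar c)$, so
\[
\E\ip{F(u^\star)}{\widehat x-u^\star}\ge\phi\Big(\frac\alpha2-\frac\alpha8\Big)-|\bar c|\ge\frac{\phi\alpha}4.
\]
The right side equals $r^2/(32n^2)$ in (M) and $r^2/(8n)$ in (V). The left side is at most $\operatorname{err}(\widehat x)$. In (M) it is also at most $\E f(\widehat x)-f^*$, by convexity. Substituting \eqref{eq:n} and the value of $\theta$ gives the first terms of both theorems. When $\theta=\Lambda$, the factor $\Lambda$ cancels.

\emph{Passing to $\ell_p$.} Let $q=p/(p-1)$, and define $\Pi:\R^{2^d}\to\R^d$ by
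\[
\Pi^\top y=r\,2^{-d/q}\big(\ip\varsigma y\big)_{\varsigma\in\{\pm1\}^d}.
\]
Khintchine's inequality, with constant $\sqrt{q-1}=1/r$, gives $r|y|\le\|\Pi^\top y\|_q\le|y|$. By duality, the image of the unit $\ell_p$ ball under $\Pi$ lies between the Euclidean balls of radii $r$ and $1$.

The oracle $\Pi^\top F(\Pi x,Z)$ therefore inherits all the stated properties in $\ell_p$. A method for this oracle yields a method for the Euclidean one, with queries $\Pi x_t$ and output $\Pi\widehat x$. Since $|u^\star|\le r$, the point $u^\star$ has a preimage in the unit $\ell_p$ ball, and the same bounds follow.

\emph{The stochastic term.} We recall the two-point argument (cf.\ \cite{duchi}) in the original scale. Put $\delta=\frac14\sqrt{\tau/T}$, and let $\pi_\pm$ be the law on $\{-1,1\}$ with mean $\pm\delta$. At each step the chain is redrawn from $\pi_\pm$ with probability $1/\tau$, and otherwise stays put. The oracle $F(x,Z)=\frac\sigma2Ze_1$ satisfies all the assumptions, and $\|\xi\|_*\le\sigma$.

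The expected number of draws is at most $2T/\tau$, and each has divergence $\delta\ln\frac{1+\delta}{1-\delta}\le\frac83\delta^2$. By Pinsker's inequality, the two laws of the trajectory are within $1/2$ in total variation. For either problem the two errors are $\frac{\sigma\delta}2(R\pm\E_\pm\widehat x_1)$, and their sum is at least $\sigma\delta R/2$. One of them is thus at least $\frac{\sigma R}{16}\sqrt{\tau/T}$. \qed

\section{Proof of Proposition \ref{pr:simplex}}\label{ap:simplex}

Let $\mu>0$. At step $t=1,\dots,T$, draw $i_t$ with probability proportional to $\exp(-F(x_t,Z_t)_i/\mu)$, and set
\[
x_{t+1}=(1-\gamma_t)x_t+\gamma_te_{i_t},\qquad \gamma_t=\frac2{t+1}.
\]
Output $\widehat x=x_{T+1}$.

Let $\widetilde x_t$ be the same process run with exact gradients. Its vertex minimizes the linearized objective up to $\mu\ln d$ in expectation. Thus $\delta_t=\E f(\widetilde x_t)-f^*-\mu\ln d$ satisfies $\delta_{t+1}\le(1-\gamma_t)\delta_t+2L\gamma_t^2$. Multiplying by $t(t+1)$ and summing gives $\delta_{T+1}\le8L/(T+1)$.

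Conditionally on the whole chain, couple the two draws maximally for as long as the processes agree. The conditional law of $(\widetilde x_t)$ does not depend on the chain, so $\E\|\xi(\widetilde x_t,Z_t)\|_\infty\le\sigma$. The softmax map is $1$-Lipschitz from $\ell_\infty$ to $\ell_1$. Hence the processes ever separate with probability at most $T\sigma/(2\mu)$. The oscillation of $f$ on the simplex is at most $2G$, and therefore
\[
\E f(\widehat x)-f^*\le\frac{8L}{T+1}+\mu\ln d+\frac{GT\sigma}\mu.
\]
Optimizing over $\mu$ completes the proof. \qed

\end{document}
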